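# A Short Proof of Completeness for a Corrected CompAPO Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete Asynchronous Partial Overlay (CompAPO) solves Distributed Constraint Satisfaction Problems (DisCSPs) by mediation. Its published correctness proof consists of eight lemmas and two theorems. The present paper gives a proof in three lemmas, for binary constraints, finite domains, one variable per agent, and reliable FIFO channels with arbitrary finite delays. The proof is for a corrected CompAPO, because the published pseudo-code admits infinite runs. Two of its bookkeeping rules are changed, and two small scenarios show that neither change suffices alone. The central observation is that once the subproblems have stopped growing, an agent that adopts a mediated solution never finds another conflict.

## 1. Introduction

Distributed search algorithms commonly extend a partial solution one assignment at a time. Asynchronous Partial Overlay (APO) (Mailler & Lesser, 2006) instead lets *mediators* solve overlapping subproblems, which are enlarged when their solutions clash. Grinshpoun and Meisels (2008) showed that APO can loop forever and proposed CompAPO in its place. Their main result, Theorem 2, states that CompAPO finds a solution when there is one and otherwise reports that there is none.

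Their proof, the only one known to us, follows the growth of the subproblems. It argues that any $n$ mediation sessions enlarge a subproblem or end the search, that some agent therefore comes to hold the entire graph, and that such an agent gets to solve it. Separate lemmas deal with links, deadlocks, local value changes, and leftover messages.

The present proof looks only at the part of a run after all growth has ended. In that part every agent mediates successfully at most once (Lemma 1), so the values stop changing (Lemma 2). One priority argument then excludes both deadlock and livelock (Lemma 3). No agent needs to hold the entire graph, and the graph need not be connected.

The theorem is false for the pseudo-code as published. The earlier proof assumes that a session on the entire graph ends the search (its Lemma 4), and that conflicts caused by concurrent sessions reach a mediator (its Lemma 7). Delayed messages can defeat both assumptions. We correct the two rules responsible and prove the full conclusion, for every instance and every message schedule of the model, **for the corrected algorithm**.

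Several ingredients are borrowed. Waiting until priorities stop changing is the device used for asynchronous weak-commitment search (Yokoo, Durfee, Ishida, & Kuwabara, 1998). The second half of Lemma 2 condenses Lemma 5 of Grinshpoun and Meisels. Lemma 3 builds on their highest-priority argument (their section 6.1 and Lemma 8) and on the deadlock analysis of Mailler and Lesser. Numbering updates by a counter is standard (cf. Lamport, 1978). To our knowledge, Lemma 1 and the two scenarios are new. No earlier lemma is assumed.

Section 2 gives the model and section 3 the algorithm. The infinite runs appear in section 4 and the corrections in section 5. Section 6 contains the proof, which does not depend on section 4. Section 7 concludes.

## 2. Distributed Constraint Satisfaction

There are $n$ agents $x_1,\dots,x_n$. Agent $x_i$ holds one variable, whose value $d_i$ lies in a finite nonempty domain $D_i$. Constraints are binary, and agents that share a constraint are *neighbors*. Two neighbors have a *conflict* if their values violate their constraint. A *solution* is an assignment without conflicts.

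Every message is delivered after a finite delay, and messages from one agent to another arrive in the order of sending (FIFO). A *step* of an agent is its initialization or the atomic handling of one message. A state is *stable* if all agents are initialized and no message is in transit.

## 3. Complete Asynchronous Partial Overlay

Besides its value, agent $x_i$ keeps the following data.

- The *agent_view* has a record of each agent from which $x_i$ has received **init**. The agent *sees* a conflict if $d_i$ conflicts with a recorded value.
- The *init_list* holds the agents to which $x_i$ has sent **init** and from which it has not received one.
- The *good_list* is the connected component of $x_i$ in the constraint graph restricted to $x_i$ and its *agent_view*.
- The *priority* is the size of the *good_list*, with ties broken by name. We say that one agent is *above* or *below* another.
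- The flag $m_i$ expresses the wish to mediate. The agent is *flagged* if $m_i$ is true.
- The agent is either *free* or *locked* for one mediation session.
- The *conc_list* holds agents that may have to be reported to a mediator.

Every message except **add!** updates the receiver's record of the sender's priority. The messages **init**, **ok?**, **evaluate?** and **accept!** also update the sender's flag. Both **init** and **ok?** carry the sender's value, and **init** carries its domain and constraints. Agents that are not members of a session are its *outsiders*.

**Algorithm 1** Linking and local resolution.

```
initialize:        choose d_i;  m_i ← true;  link(x_j) for all neighbors x_j
link(x_j):         send init to x_j, unless this was done before
on init from x_j:  add x_j to agent_view;  link(x_j)
on add!(x_j):      link(x_j)
on ok?:            record the sender's value;  update conc_list

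check_agent_view:
1  if locked or init_list ≠ ∅: return
2  if x_i sees a conflict and knows no flagged agent above itself:
3     if some d in D_i conflicts with no recorded value, and x_i sees
         conflicts only with agents recorded as below itself:
4        d_i ← d;  m_i ← false;  send ok? to agent_view     (a local move)
5     else: m_i ← true;  open a session whose members are the current
         good_list;  lock for it;  send evaluate? to the other members
6  else if m_i ≠ (x_i sees a conflict):
7     invert m_i;  send ok? to agent_view
```

**Algorithm 2** Mediation sessions.

```
on evaluate? from x_j:
   if locked, or init_list ≠ ∅, or x_i knows a flagged agent
      (possibly itself) above x_j:  reply wait!             (x_i refuses)
   else: lock for this session;  reply evaluate!, labeling each value
      in D_i with the conflicts it would cause              (x_i grants)

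on wait! for the current session:  end it;  send cancel! to all members
on cancel!:  if locked for that session, unlock

on the last evaluate! for the current session:        (it is now decided)
   if the constraints among the members are unsatisfiable:
      broadcast no solution, which halts all agents
   else: choose an assignment s that satisfies them and has the fewest
      labeled conflicts with outsiders;  link to the outsiders in those
      conflicts;  send accept!(s) to all members

on accept!(s):                                              (x_i adopts s)
   d_i ← s_i;  record the values in s;  update conc_list;
   unlock;  send ok? to agent_view
```

Every step ends with a call to **check_agent_view**. The calls that this adds to the published code send no messages. In the *interrupt-based* variant, a mediator that cancels a session *sleeps*: it skips these calls until another agent sends it **init**, **ok?**, **accept!** or **cancel!**. The refusing agent wakes it with one **ok?**, at the latest when no ground for refusing it remains. The proof covers the algorithm with and without sleeping.

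Some details are absent from the published pseudo-code or stated loosely there. We have fixed them as the text and proofs of Grinshpoun and Meisels (2008) require:

- Sessions have identifiers and fixed members, and a **cancel!** releases only its own session's lock (their section 6.1). A mediator handles its own **accept!** or **cancel!** at once.
- A nonempty *init_list* is a ground for refusal (their section 6.3).
- The flag follows the agent's conflicts in lines 4 and 5 as well, and **init** is a single handshake (their Lemma 6).
- Priorities never decrease (their Lemma 2), so neighbors are counted from the start.

Two operations remain to be specified. The published rules, from their Algorithm 5, are these.

**(P1)** Recording a value overwrites the previous record.

**(P2)** On **accept!**, each outsider with which the agent sees no conflict is entered in *conc_list*. The next **ok?** from that outsider deletes the entry. If that **ok?** reveals a conflict, the outsider is first *reported* to the mediator by an **add!** message.

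## 4. Two Infinite Loop Scenarios

Both instances below are satisfiable. Neither run contains a refusal, a local move, or a new link. Messages that are not mentioned are delivered as early as the described order permits.

### 4.1 Overwritten Values

Take a triangle with $a$ above $b$ above $c$, and with $D_a=D_c=\{0,1\}$ and $D_b=\{0,1,2\}$. The constraints are $a=b$, $a=c$, and "$b=c$ or $b=2$". Start from $(a,b,c)=(0,2,0)$. Agent $c$ sees no conflict and lowers its flag. Its **ok?** to $b$, which carries the value 0, is delayed. Agent $a$ sees a conflict and cannot move.

1. Agent $a$ mediates and assigns 1 to everyone. After $a$ lowers its flag, the old **ok?** reaches $b$. Now $b$ records $a=1$ and $c=0$, so it sees a conflict and cannot move. The **ok?** by which $c$ announces 1 to $a$ is delayed.
2. Agent $b$ mediates and assigns 0 to everyone, as the code permits. The delayed **ok?** then reaches $a$, which records $b=0$ and $c=1$. It sees a conflict and cannot move. The **ok?** by which $c$ announces 0 to $b$ is delayed.

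These two steps repeat forever. No session has outsiders, so no change to (P2) can help.

### 4.2 Unreported Conflicts

Take a ring $a,b,c,a',b',c'$ with values modulo 4. Ties in priority are broken so that $a,a'$ are above $b,b'$, which are above $c,c'$.

| Edges | Allowed pairs |
|---|---|
| $ab$, $a'b'$ | $(t,t)$ for all $t$ |
| $bc$, $b'c'$ | $(t,t)$, $(t,t+1)$, $(t+1,t)$ for even $t$ |
| $ca'$, $c'a$ | $(t,t)$, $(t,t+1)$, $(t+1,t)$ for odd $t$ |

One solution is $(0,0,1,2,2,3)$. Every event below also occurs with primed and unprimed names exchanged.

Let *configuration $t$*, for even $t$, be the following. All agents hold $t$, agent $a$ has opened a session on $\{c',a,b\}$, and an **ok?** from $b$ carrying $t$ is in transit to $c$. Initializing all values to 0 leads to configuration 0, where this **ok?** is the one that lowers the flag of $b$.

1. The members grant the request of $a$. The only choice without outside conflicts gives all three the value $t+1$.
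2. Agent $c$ adopts $t+1$ from $a'$ and enters $b$ in its *conc_list*. The delayed **ok?** deletes the entry. Agent $b$ hears the new value of $c$ and only then adopts $t+1$. It already sees a conflict with $c$, so it makes no entry.
3. Both $b$ and $c$ now see this conflict. They defer to their mediators, whose **accept!** messages showed them as flagged, and they tell each other that their own flags are up. Then the mediators' lowered flags arrive, and $b$ opens a session on $\{a,b,c\}$. All messages from $c$ to $a'$ since step 2 are delayed.
4. The members grant the request of $b$. The only choice without outside conflicts gives all three the value $t+2$.
5. Agent $a'$ adopts $t+2$ from $b'$ and enters $c$ in its *conc_list*. A delayed **ok?** from $c$ deletes the entry. Agent $c$ hears the new value of $a'$ and then adopts $t+2$. It makes no entry and defers to $b$, whose further **ok?** messages to $c$ are delayed. When $a'$ hears the new value of $c$, it sees a conflict and opens a session.

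This is configuration $t+2$, so the run is infinite. No record is ever replaced by an older value, so protecting the records cannot help.

## 5. Correcting the Problems

In *corrected CompAPO*, rules (P1) and (P2) are replaced as follows.

**(A1)** Each agent numbers its successive values, counting every local move and every adoption. Values travel with their numbers, and a recorded value is replaced only by a *newer* one, that is, one with a larger number. Flags and priorities are updated as before. A member's counter is sent in its **evaluate!** and cannot change while it is locked, so the mediator can number the values in $s$.

**(A2)** On **accept!**, the *conc_list* becomes the set of all neighbors outside the session. On each **accept!** and **ok?**, every listed agent with which $x_i$ sees a conflict is reported to that session's mediator and removed from the list.

Thus an old message can no longer undo a record, and a harmless **ok?** no longer deletes an entry. No message type or additional waiting is introduced.

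## 6. Soundness and Completeness

For the three lemmas, fix a run of corrected CompAPO in which *no solution* is never broadcast. A finite run is regarded as remaining in its last state, and "eventually" means "from some time on". Three facts follow directly from the code.

**(F1)** *Every lock is released, and an agent adopts solutions in the order in which they were decided.* Each **evaluate?** is answered at once, so each session is decided or cancelled, and its **accept!** or **cancel!** arrives after its **evaluate?**. A decided session holds each member's lock from before the decision until that member adopts.

**(F2)** *If an agent takes finitely many values, its neighbors eventually record the last one. If it is eventually unflagged, eventually nobody records it as flagged.* An agent changes its value only after all its neighbors are in its *agent_view*. It lowers its flag only when everyone to whom it has sent **init** is there. Both events are announced by **ok?**, and FIFO and (A1) prevent older information from replacing the announcement.

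**(F3)** *Eventually all init_lists are empty, and all good_lists and priorities are constant.* An agent sends at most one **init** to each other agent, and each is matched by one in the opposite direction. From now on, "above" and "below" refer to the final priorities, which no recorded priority exceeds.

Only finitely many sessions are opened before the *good_lists* become constant. So there is a time $T$ such that every session decided after $T$ has its mediator's final *good_list* as its set of members.

**Definition 1** *A session is* late *if it is decided after $T$. An agent is* settled *once it has adopted the solution of a late session.*

**Lemma 1** *A settled agent never sees a conflict in line 2 of* **check_agent_view**.

**Proof:**
No outsider of a late session is ever reported to its mediator on account of that session. Otherwise the mediator would link to it, and the outsider, being a neighbor of a member, would belong to the mediator's final *good_list*.

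Consider the first time that a settled agent $x_i$ sees a conflict in line 2, say with $x_j$. Up to this time no settled agent has made a local move. So $x_i$ still holds the value $s_i$ from the last solution $s$ that it adopted, and the session $S$ of $s$ is late. Since $x_i$ is free, it belongs to no session decided after $S$ so far. Hence no value of $x_i$ newer than $s_i$ exists anywhere.

Agent $x_j$ is a member of $S$, since otherwise $x_i$ would have reported it by (A2). The value $s_j$ is compatible with $s_i$, so by (A1) the conflicting value $v$ that $x_i$ records for $x_j$ is newer than $s_j$. Agent $x_j$ was settled by $S$, so $v$ does not come from a local move. It comes from a session $S'$ decided after $S$. This session is late, and $x_i$ is one of its outsiders. In particular, $x_i$ learned $v$ from $x_j$, after $x_j$ adopted it.

Now $x_j$ recorded $s_i$ when it adopted $s$, and by (A1) it still had this record when it adopted $v$. At that moment it saw a conflict with $x_i$ and, by (A2), reported an outsider of the late session $S'$. This is a contradiction. □

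**Lemma 2** *Only finitely many sessions are decided, and only finitely many local moves are made.*

**Proof:**
A mediator adopts its own solution. By Lemma 1 it opens no session after its first late one, so there are at most $n$ late sessions. Only finitely many sessions are decided before $T$.

Suppose that some agents make infinitely many local moves, and let $x_i$ be the lowest of them. Eventually there are no more adoptions, and by (F2) the only new values that $x_i$ records for its neighbors come from other such agents. These values arrive with their senders' final priorities, which are above $x_i$. Just after a move, $x_i$ sees no conflict. At its next move it must therefore see a conflict with one of these new values, and line 3 forbids the move. □

**Lemma 3** *Eventually no agent has a conflict and no agent is flagged.*

**Proof:**
By Lemma 2 and (F2), eventually the values are constant and every agent sees exactly its true conflicts. An agent without a conflict then opens no session and never raises its flag. So if the lemma fails, some agent has a conflict forever or stays flagged forever. Let $x_h$ be the highest such agent. The agents above it are eventually unflagged and open no sessions. By (F2) and (F3), eventually

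$$\text{no agent knows a flagged agent above } x_h. \tag{$*$}$$

Suppose that $x_h$ opens only finitely many sessions. It cannot sleep forever. If it did, its last **cancel!** would carry its final priority, so by (F1), (F3) and $(*)$ the agent that refused it would run out of grounds and wake it. Hence, by (F1), $x_h$ is free and awake at arbitrarily late times. At such a time its most recent step has ended with a call to **check_agent_view** that passed line 1 and opened no session. By $(*)$, that call left it unflagged and seeing no conflict. This contradicts the choice of $x_h$.

So $x_h$ opens infinitely many sessions. It therefore has a conflict, and eventually it stays flagged. Through its **evaluate?** messages, every other agent in its *good_list* eventually records it permanently as flagged, with its final priority. From then on these agents open no sessions and refuse all mediators below $x_h$, while requests from above have ceased. By (F1) they are eventually locked for no mediator other than $x_h$.

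Each later request of $x_h$ arrives after the message that ended its previous session, so by (F3) and $(*)$ it is granted. Thus infinitely many sessions are decided, contrary to Lemma 2. □

**Theorem 1** *In the model of section 2, corrected CompAPO is sound and complete, with or without sleeping. If a solution exists, every run reaches a stable state whose values form a solution. If none exists, every run halts with a broadcast of* no solution.

**Proof:**
A broadcast is made only when some subset of the constraints is unsatisfiable. It is therefore correct, and it halts all agents.

In a run without a broadcast, Lemmas 2 and 3 show that the values eventually form a fixed solution and that **check_agent_view** eventually sends nothing. So this procedure sends finitely many messages and opens finitely many sessions. Each session accounts for finitely many further messages, including its reports and the **ok?** messages that follow an **accept!** or a **wait!**. The only other messages are the finitely many **init** messages. Once all of these are delivered, the state is stable.

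The first outcome requires an unsatisfiable instance and the second a satisfiable one, which proves the theorem. □

## 7. Conclusions

The completeness of CompAPO, once two bookkeeping rules are corrected, rests on a local fact. After the *good_lists* stop growing, a conflict found by a settled agent would force one of its two endpoints to enlarge a *good_list*. The rest of the proof consists of two priority arguments.

The proof does not use the mediator's minimization of outside conflicts, so any complete solver for the members' constraints will do. Rule (A2) can produce more reports than the published rule, and its effect on performance has not been measured. The optimization algorithm CompOptAPO is not treated here.
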